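\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{assumptionA}{Assumption (A)}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Ob}{\mathbb{O}}
\newcommand{\V}{\mathbb{V}_h}
\newcommand{\Hd}{\dot{\mathbb{H}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\hJ}{\widehat{J}}

\begin{document}

\title[A short convergence proof for the {\bf SLQ} problem with wave equation]
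{A short convergence proof for a fully discrete gradient scheme for the
linear-quadratic control problem with stochastic wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider unconstrained, distributed linear-quadratic control of the wave
equation with affine noise, whose multiplicative coefficient is constant.
Chaudhary discretized this problem by linear finite elements and the implicit
midpoint rule, and solved it by gradient descent with a step size $1/\kappa$
below the inverse Lipschitz constant of the gradient. For data with two spatial
derivatives beyond the energy class, and with target and noise coefficient
$\frac12$-H\"older in time, he bounded the mean-square error of the control and
of the state in the energy norm by $C(\tau+h^2+(1-\alpha/\kappa)^\ell)$, where
$\alpha$ is the control weight. We give a short proof of this theorem under the
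same assumptions. It needs no backward SPDE, no semi-discrete problem and no time
regularity of the optimal control. One error estimate for the forward equation
suffices, because the inverse Laplacian commutes with the control-to-state map
and, up to $O(h)$, with its discretization.
\end{abstract}

\keywords{stochastic wave equation; linear-quadratic control; finite element
method; implicit midpoint rule; gradient descent method}
\subjclass[2020]{49J20, 65M60, 93E20}
\maketitle

\section{Introduction}

Fix $T>0$ and a bounded domain $D\subset\mathbb{R}^d$, $1\le d\le3$, which is
smooth or a convex polytope. Let $W$ be an $\mathbb{R}^m$-valued Wiener process
with augmented filtration $\mathbb{F}=\{\cF_t\}_{t\in[0,T]}$. Given $\alpha>0$,
$\beta\ge0$, $\gamma\in\mathbb{R}^m$ and a deterministic target $\tX$, the
{\bf SLQ} problem is to minimize
\begin{equation}\label{cost}
J(X_1,U)=\frac12\,\E\bigg[\int_0^T\Big(\|X_1(t)-\tX(t)\|_{L^2}^2
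+\alpha\|U(t)\|_{L^2}^2\Big)\dd t+\beta\|X_1(T)-\tX(T)\|_{L^2}^2\bigg]
\end{equation}
over all square integrable adapted controls $U$, where $X=(X_1,X_2)$ solves
\begin{equation}\label{spde}
\begin{cases}
{\rm d}X_1=X_2\dd t&\text{in }D\times(0,T],\\
{\rm d}X_2=(\Delta X_1+U)\dd t+(\gamma X_1+\sigma)\cdot{\rm d}W
&\text{in }D\times(0,T],\\
X_1=0&\text{on }\partial D\times(0,T],\\
X(0)=(X_{1,0},X_{2,0})&\text{in }D.
\end{cases}
\end{equation}
We write $U^*$ for the optimal control and $X^*$ for its state.

Chaudhary \cite{C} approximates $(X^*,U^*)$ with finite elements of mesh size
$h$, the implicit midpoint rule of step $\tau$, and $\ell$ gradient steps of size
$1/\kappa$. His main theorem \cite[Theorem 5.3]{C} concerns data satisfying
Assumption (A) below and $\kappa$ larger than the Lipschitz constant of the
discrete gradient. It states that, uniformly in $t\in[0,T]$,
\begin{equation}\label{goal}
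\E\Big[\|U^*-U^{(\ell)}_{h\tau}\|^2_{L^2_{t,x}}
+\|\nabla(X_1^*-X^{(\ell)}_{1,h\tau})(t)\|_{L^2}^2
+\|(X_2^*-X^{(\ell)}_{2,h\tau})(t)\|_{L^2}^2\Big]
\le C\Big(\tau+h^2+\big(1-\tfrac\alpha\kappa\big)^{\ell}\Big).
\end{equation}
The purpose of this paper is a simpler proof of \eqref{goal}; see
Theorem~\ref{main}.

\subsection{Previous works}
Error estimates for {\bf SLQ} problems with SPDEs usually start from
Pontryagin's maximum principle, and therefore require an analysis of a backward
SPDE. For the stochastic heat equation, Dunst and Prohl \cite{DP} treated the
spatial discretization in this way. Prohl and Wang \cite{PW1,PW2} obtained
space-time rates with the help of Malliavin calculus and Riccati equations. Li
and Zhou \cite{LZ} used a special discretization of the backward equation
instead.

For the wave equation, the only proof of \eqref{goal} known to us is that of
\cite{C}. It avoids Malliavin calculus but keeps the backward equation. It passes
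through a semi-discrete control problem, and needs higher spatial regularity and
time regularity of the adjoint variables, as well as a discrete duality identity
\cite[Proposition 4.4]{C}. The errors of state and control are estimated once in
space and once in time \cite[Propositions 3.3, 4.5 and Theorems 3.4, 4.6]{C}.

Several of our tools are borrowed. Keeping the full control space in the discrete
problem, and comparing the two optimality conditions through the solution
operators, is the method of Hinze \cite{H}. In the stochastic setting, Li and Zhou
\cite{LZ} already define a discrete solution operator on all square integrable
sources by integrating over time cells, and they use a discrete Duhamel formula
as we do in Lemma~\ref{stab}. Comparison with the Ritz projection is classical
for wave equations \cite{B}. So is the use of the continuous and discrete inverse
Laplacians \cite{BB}, in particular for negative norm estimates \cite{Th}. The
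contraction property of gradient descent is textbook material \cite{N}.

\subsection{Our contributions in this paper}
The scheme and the rate are those of \cite{C}; what is new is the proof. Let $S$
map a control to the part of the state seen by \eqref{cost}, for zero data, let
$S_{h\tau}$ be its discrete version, and let $G=(-\Delta)^{-1}$.
\begin{itemize}
\item[(1)] {\bf Regularity by commutation.} Since $GS=SG$, the optimal control
inherits two spatial derivatives from the data (Proposition~\ref{reg}). This
replaces the regularity theory of the backward SPDE.
\item[(2)] {\bf A single error estimate.} We compare \eqref{spde} directly with
the fully discrete scheme (Proposition~\ref{forward}). Projecting an adapted
control in time leaves martingale differences, which cost only $\tau^{1/2}$. No
time regularity of the control is needed.
\item[(3)] {\bf Duality by commutation.} The estimate in (2) bounds
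$(S-S_{h\tau})G$. As $G$ almost commutes with $S_{h\tau}$, it also bounds
$G(S-S_{h\tau})$. This replaces the error analysis of the adjoint equation, and
shows that $U^*$ is almost stationary for the discrete cost
(Proposition~\ref{consistency}).
\end{itemize}
Estimate \eqref{goal} then follows because a gradient step is a contraction. We
use no result of \cite{C}. Besides basic It\^o calculus, the only facts we quote
are the well-posedness of \eqref{spde} in the energy space, $H^2$-regularity for
the Laplacian, and the Ritz estimates \eqref{ritz}.

\section{Preliminary results}

\subsection{Function spaces and assumptions on the data}
Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2=L^2(D)$. Let
$(\varphi_k)$ be an orthonormal basis of eigenfunctions of the Dirichlet operator
$-\Delta$, with eigenvalues $0<\lambda_1\le\lambda_2\le\dots$. For $s\ge0$ put
\[
\|v\|_s^2=\sum_k\lambda_k^s\langle v,\varphi_k\rangle^2,\qquad
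\Hd^s=\{v\in L^2:\|v\|_s<\infty\}.
\]
Thus $\Hd^0=L^2$, $\Hd^1=H^1_0$ with $\|v\|_1=\|\nabla v\|_0$, and
$\Hd^2=H^2\cap H_0^1$ with equivalent norms. The operator $G=(-\Delta)^{-1}$ is
self-adjoint on $L^2$ and maps $\Hd^0$ isometrically onto $\Hd^2$. For pairs
$v=(v_1,v_2)$ and functions $u$ we set
\[
\cH^s=\Hd^{s+1}\times\Hd^s,\qquad |v|_s^2=\|v_1\|_{s+1}^2+\|v_2\|_s^2,\qquad
\cA v=(v_2,\Delta v_1),\qquad \iota u=(0,u).
\]
Then $|\cdot|_0$ is the energy norm and $|\cA v|_s=|v|_{s+1}$. Let $\U^s$ be the
space of progressively measurable processes in $L^2(\Omega\times(0,T);\Hd^s)$,
and let $\U=\U^0$. Spaces, norms and operators are applied to $\sigma$
componentwise, and operators on $L^2$ act on processes pointwise in $(\omega,t)$.
The Hilbert space adjoint of an operator $L$ is written $L^\top$.

The following is the assumption of \cite{C}.

\begin{assumptionA}
We have $X_{1,0}\in H^3\cap H_0^1$ with $\Delta X_{1,0}\in H^1_0$, and
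$X_{2,0}\in\Hd^2$. Moreover $\tX\in C([0,T];\Hd^2)\cap C^{1/2}([0,T];\Hd^1)$ and
$\sigma\in\U^2\cap L^2(\Omega;C^{1/2}([0,T];\Hd^1))$. We put
\[
\cD^2=\|X_{1,0}\|_{H^3}^2+\|X_{2,0}\|_{H^2}^2
+\|\tX\|^2_{C_tH^2\cap C_t^{1/2}H^1_0}
+\E\|\sigma\|^2_{L^2_tH^2\cap C_t^{1/2}H^1_0}.
\]
\end{assumptionA}

Throughout, $C$ depends only on $D,T,\alpha,\beta,\gamma$ and the constant $C_R$
in \eqref{ritz}. We use Assumption (A) only through the following bounds, valid
for all $t,t'\in[0,T]$:
\begin{equation}\label{data}
\begin{aligned}
|X(0)|_2^2+\|\sigma\|_{\U^2}^2+\E\|\sigma(t)\|_1^2+\|\tX(t)\|_2^2&\le C\cD^2,\\
\E\|\sigma(t)-\sigma(t')\|_1^2+\|\tX(t)-\tX(t')\|_0^2&\le C|t-t'|\,\cD^2.
\end{aligned}
\end{equation}

\subsection{The state equation}
For $X(0)\in\cH^0$ and $U,\sigma\in\U$, equation \eqref{spde} has a unique
adapted weak solution $X[U]\in L^2(\Omega;C([0,T];\cH^0))$; see \cite{Chow,DZ}.
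We write $X^0[U]$ for the solution with $X(0)=0$ and $\sigma=0$, so that
$X[U]=X[0]+X^0[U]$.

\begin{lem}\label{state}
For $s\in\{0,2\}$, the solution $X=X[U]$ satisfies
\begin{equation}\label{energy}
\sup_{t\in[0,T]}\E|X(t)|_s^2\le
C\big(|X(0)|_s^2+\|U\|_{\U^s}^2+\|\sigma\|_{\U^s}^2\big).
\end{equation}
Moreover $X^0[GU]=GX^0[U]$. If Assumption {\rm(A)} holds, $U\in\U^2$ and
$\cD_U^2:=\cD^2+\|U\|_{\U^2}^2$, then
\begin{equation}\label{holder}
\E|X(t)|_2^2\le C\cD_U^2,\qquad \E|X(t)-X(t')|_1^2\le C|t-t'|\,\cD_U^2
\qquad\forall\,t,t'\in[0,T].
\end{equation}
\end{lem}

\begin{proof}
The coefficients $\xi,\eta,u,\varsigma$ of $X_1,X_2,U,\sigma$ with respect to
$\varphi_k$ satisfy
\[
{\rm d}\xi=\eta\dd t,\qquad
{\rm d}\eta=(-\lambda_k\xi+u)\dd t+(\gamma\xi+\varsigma)\cdot{\rm d}W.
\]
For zero data, dividing $u$ by $\lambda_k$ divides $(\xi,\eta)$ by $\lambda_k$.
This proves the commutation. It\^o's formula gives
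\[
\frac{\rm d}{{\rm d}t}\E[\lambda_k\xi^2+\eta^2]
=\E\big[2\eta u+|\gamma\xi+\varsigma|^2\big]
\le\Big(1+\frac{2|\gamma|^2}{\lambda_1}\Big)\E[\lambda_k\xi^2+\eta^2]
+\E\big[u^2+2|\varsigma|^2\big].
\]
Apply Gronwall's inequality, multiply by $\lambda_k^s$ and sum over $k$. This
yields \eqref{energy}, and hence the first bound in \eqref{holder}. Under the
hypotheses of \eqref{holder}, the identity
\begin{equation}\label{strong}
X(t)-X(t')=\int_{t'}^t(\cA X+\iota U)\dd s+\iota\int_{t'}^t\Sigma\cdot{\rm d}W,
\qquad\Sigma:=\gamma X_1+\sigma,
\end{equation}
therefore holds in $L^2(\Omega;\cH^1)$. The second bound follows from the
Cauchy--Schwarz inequality and It\^o's isometry, since
$\E\int_0^T|\cA X+\iota U|_1^2\dd s$ and $\sup_s\E\|\Sigma(s)\|_1^2$ are at most
$C\cD_U^2$.
\end{proof}

\subsection{The SLQ problem}
Let $\Ob=\U\times L^2(\Omega,\cF_T;L^2)$. For an adapted process $x$ put
$\cC x=(x,\sqrt\beta\,x(T))$, so that
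\begin{equation}\label{obs}
\|\cC x\|_\Ob^2\le(T+\beta)\sup_{t\in[0,T]}\E\|x(t)\|_0^2.
\end{equation}
Define $SU=\cC X_1^0[U]$ and $g=\cC(X_1[0]-\tX)$. By Lemma~\ref{state}, the
operator $S:\U\to\Ob$ satisfies $\|S\|\le C$ and $GS=SG$. The cost \eqref{cost}
becomes
\[
\hJ(U)=\tfrac12\|SU+g\|_\Ob^2+\tfrac\alpha2\|U\|_\U^2 .
\]
This strongly convex quadratic functional has a unique minimizer $U^*$,
characterized by
\begin{equation}\label{opt}
\alpha U^*+S^\top r=0,\qquad r:=SU^*+g.
\end{equation}

\begin{proposition}[Spatial regularity]\label{reg}
Let Assumption {\rm(A)} hold. Then $\|U^*\|_{\U^2}\le C\cD$, and $r=Gw$ for some
$w\in\Ob$ with $\|w\|_\Ob\le C\cD$.
\end{proposition}

\begin{proof}
By \eqref{data} and \eqref{holder} with $U=0$, we have $g=Gf$ with
$\|f\|_\Ob\le C\cD$. Taking adjoints in $GS=SG$ gives $S^\top G=GS^\top$. Hence
\eqref{opt} yields
\[
U^*=-(\alpha+S^\top S)^{-1}S^\top Gf=GV,\qquad
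V:=-(\alpha+S^\top S)^{-1}S^\top f .
\]
Thus $\|U^*\|_{\U^2}=\|V\|_\U\le\alpha^{-1}\|S\|\,\|f\|_\Ob$, and we take
$w=SV+f$.
\end{proof}

\section{Space-time discretization}

\subsection{Projection operators}
Let $\V\subset H_0^1$ be the space of continuous piecewise affine functions on a
regular triangulation of mesh size $h$. Let $\Pi_h$ and $R_h$ be the orthogonal
projections onto $\V$ in $\Hd^0$ and $\Hd^1$, respectively. Define
$\Delta_h:\V\to\V$ by
$\langle\Delta_hu,\phi\rangle=-\langle\nabla u,\nabla\phi\rangle$ for all
$\phi\in\V$. As in \cite{C}, we assume the standard Ritz estimates (see
\cite{BS,Th})
\begin{equation}\label{ritz}
\|u-R_hu\|_s\le C_Rh\|u\|_{s+1}\qquad\forall\,u\in\Hd^{s+1},\quad s=0,1.
\end{equation}
The definitions give $\Delta_hR_h=\Pi_h\Delta$ on $\Hd^2$. Consequently,
\begin{equation}\label{Gh}
G_h:=(-\Delta_h)^{-1}\Pi_h=R_hG,\qquad\|G-G_h\|_{L^2\to L^2}\le Ch.
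\end{equation}
On pairs, $R_h$ acts componentwise. We set $\cA_hv=(v_2,\Delta_hv_1)$ and
$Q_hv=(R_hv_1,\Pi_hv_2)$, so that $Q_h$ is the orthogonal projection of $\cH^0$
onto $\V^2$. Since $R_h-Q_h=Q_h(R_h-I)$, we have for $v\in\cH^1$
\begin{equation}\label{pairs}
\cA_hR_hv=Q_h\cA v,\qquad |(R_h-Q_h)v|_0\le|(R_h-I)v|_0\le C_Rh|v|_1.
\end{equation}

Let $\tau=T/N$, $t_n=n\tau$, $I_n=[t_n,t_{n+1})$,
$\Delta_{n+1}W=W(t_{n+1})-W(t_n)$ and $\E_n=\E[\,\cdot\,|\cF_{t_n}]$. The discrete
control space $\U_{h\tau}\subset\U$ consists of the $\V$-valued processes which
are constant and $\cF_{t_n}$-measurable on each $I_n$. Testing with such
processes shows that the orthogonal projection $P:\U\to\U_{h\tau}$ is given by
\begin{equation}\label{P}
(PU)(t_n)=\tau^{-1}\,\Pi_h\E_n\overline U_n,\qquad
\overline U_n:=\int_{I_n}U(t)\dd t.
\end{equation}

\subsection{The fully discrete problem}
For $U\in\U$, define $X_{h\tau}=X_{h\tau}[U]$ by $X_{h\tau}(0)=R_hX(0)$ and
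\begin{equation}\label{scheme}
\begin{aligned}
X_{h\tau}(t_{n+1})-X_{h\tau}(t_n)
={}&\tfrac\tau2\cA_h\big(X_{h\tau}(t_{n+1})+X_{h\tau}(t_n)\big)
+\tau\,\iota(PU)(t_n)\\
&+\iota\big(\gamma X_{1,h\tau}(t_n)+R_h\sigma(t_n)\big)\cdot\Delta_{n+1}W .
\end{aligned}
\end{equation}
Put $\tX_{h\tau}(t_n)=R_h\tX(t_n)$ for $0\le n\le N$, and extend $X_{h\tau}$ and
$\tX_{h\tau}$ as constants on each $I_n$. For $U\in\U_{h\tau}$ we have $PU=U$,
and \eqref{scheme} is the implicit midpoint scheme \cite[(4.3)]{C}. Let
$X^0_{h\tau}[U]$ be the solution for zero data, so that
$X_{h\tau}[U]=X_{h\tau}[0]+X_{h\tau}^0[U]$.

\begin{lem}[Stability]\label{stab}
For $0\le n<N$, let $a_n,b_n\in L^2(\Omega,\cF_{t_{n+1}};\V^2)$ with
$\E_nb_n=0$. If $e_n=(e_{1,n},e_{2,n})\in\V^2$ satisfies $e_0=0$ and
\begin{equation}\label{perturbed}
e_{n+1}-e_n=\tfrac\tau2\cA_h(e_{n+1}+e_n)
+\iota\,e_{1,n}\,\gamma\cdot\Delta_{n+1}W+a_n+b_n,
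\end{equation}
then
\[
\max_{0\le n\le N}\E|e_n|_0^2\le
C\sum_{n=0}^{N-1}\E\big[\tau^{-1}|a_n|_0^2+|b_n|_0^2\big].
\]
In particular, for all $U\in\U$,
\begin{equation}\label{stab0}
\sup_{t\in[0,T]}\E|X^0_{h\tau}[U](t)|_0^2\le C\|U\|_\U^2 .
\end{equation}
\end{lem}

\begin{proof}
The operator $\cA_h$ is skew-symmetric on $(\V^2,|\cdot|_0)$. Hence
$B=(I-\frac\tau2\cA_h)^{-1}$ exists and has norm at most one, and
$M=B(I+\frac\tau2\cA_h)$ is an isometry. We have
\[
e_n=\sum_{j<n}M^{n-1-j}B
\big(a_j+b_j+\iota\,e_{1,j}\,\gamma\cdot\Delta_{j+1}W\big).
\]
Split this into three sums. Use the Cauchy--Schwarz inequality for the first, and
the orthogonality of martingale differences for the other two, to get
\[
\E|e_n|_0^2\le3N\sum_{j<n}\E|a_j|_0^2+3\sum_{j<n}\E|b_j|_0^2
+\frac{3|\gamma|^2}{\lambda_1}\,\tau\sum_{j<n}\E|e_j|_0^2 .
\]
The discrete Gronwall inequality gives the first claim. For \eqref{stab0}, take
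$a_n=\tau\,\iota(PU)(t_n)$ and $b_n=0$.
\end{proof}

Set $S_{h\tau}U=\cC X^0_{1,h\tau}[U]$ and
$g_{h\tau}=\cC(X_{1,h\tau}[0]-\tX_{h\tau})$. Then $\|S_{h\tau}\|\le C$ by
\eqref{obs} and \eqref{stab0}. Problem ${\bf SLQ}_{h\tau}$ \cite[(4.2)]{C} is to
minimize
\[
\hJ_{h\tau}(U)=\tfrac12\|S_{h\tau}U+g_{h\tau}\|_\Ob^2+\tfrac\alpha2\|U\|_\U^2
\]
over $\U_{h\tau}$. This functional is defined on all of $\U$, with gradient
\begin{equation}\label{grad}
\hJ_{h\tau}'(U)=\alpha U+S_{h\tau}^\top(S_{h\tau}U+g_{h\tau}).
\end{equation}
Since $S_{h\tau}=S_{h\tau}P$, the range of $S_{h\tau}^\top$ lies in $\U_{h\tau}$.
So the unique zero $U^*_{h\tau}$ of \eqref{grad} belongs to $\U_{h\tau}$ and is
the solution of ${\bf SLQ}_{h\tau}$. For the same reason, the Lipschitz constant
of $\hJ'_{h\tau}$ is the same on $\U$ as on $\U_{h\tau}$, namely
\[
K:=\alpha+\|S_{h\tau}\|^2\le C .
\]

\subsection{Error analysis}
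From now on, $\varepsilon=(\tau+h^2)^{1/2}$.

\begin{proposition}[Error of the state]\label{forward}
Let Assumption {\rm(A)} and \eqref{ritz} hold, and let $U\in\U^2$. Then
\[
\sup_{t\in[0,T]}\E\big|X[U](t)-X_{h\tau}[U](t)\big|_0^2
\le C\varepsilon^2\big(\cD^2+\|U\|_{\U^2}^2\big).
\]
\end{proposition}

\begin{proof}
Write $X=X[U]$ and $e_n=R_hX(t_n)-X_{h\tau}[U](t_n)$, so that $e_0=0$.

\smallskip\noindent{\bf Step 1.}
Apply $R_h$ to \eqref{strong} on $I_n$ and subtract \eqref{scheme}. By \eqref{P}
and $\cA_hR_h=Q_h\cA$, the result is \eqref{perturbed} with
\begin{align*}
a_n&=(R_h-Q_h)\int_{I_n}(\cA X+\iota U)\dd t
+Q_h\cA\int_{I_n}\Big(X(t)-\frac{X(t_n)+X(t_{n+1})}2\Big)\dd t,\\
b_n&=\iota\,\Pi_h\big(\overline U_n-\E_n\overline U_n\big)
+\iota R_h\int_{I_n}\big(\Sigma(t)-\Sigma(t_n)\big)\cdot{\rm d}W(t).
\end{align*}
Both are $\cF_{t_{n+1}}$-measurable, and $\E_nb_n=0$.

\smallskip\noindent{\bf Step 2.}
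We bound $a_n$ by \eqref{pairs}, $|Q_h\cA v|_0\le|v|_1$ and \eqref{holder}. For
$b_n$ we use
$\E\|\overline U_n-\E_n\overline U_n\|_0^2\le\E\|\overline U_n\|_0^2$ and It\^o's
isometry, together with $\|R_hu\|_0\le C\|u\|_1$ and the bound
$\E\|\Sigma(t)-\Sigma(t_n)\|_1^2\le C\tau\cD_U^2$ on $I_n$, which follows from
\eqref{data} and \eqref{holder}. This gives
\[
\E|a_n|_0^2\le C\tau h^2\,\E\int_{I_n}|\cA X+\iota U|_1^2\dd t+C\tau^3\cD_U^2,
\qquad
\E|b_n|_0^2\le2\tau\,\E\int_{I_n}\|U\|_0^2\dd t+C\tau^2\cD_U^2 .
\]
Summing over $n$, Lemma~\ref{stab} yields
$\max_n\E|e_n|_0^2\le C\varepsilon^2\cD_U^2$.

\smallskip\noindent{\bf Step 3.}
For $t\in I_n$, and for $t=T$ with $n=N$, we have
\[
X(t)-X_{h\tau}[U](t)=\big(X(t)-X(t_n)\big)+(I-R_h)X(t_n)+e_n .
\]
The first two terms are bounded by \eqref{holder} and \eqref{pairs}.
\end{proof}

Proposition~\ref{forward} requires two derivatives of the control, whereas a
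gradient has to be tested with every element of $\U$. The next proof bridges this
gap by moving $G$ from one side of $S-S_{h\tau}$ to the other.

\begin{proposition}[$U^*$ is almost stationary]\label{consistency}
Let Assumption {\rm(A)} and \eqref{ritz} hold. Then
\[
\|\hJ'_{h\tau}(U^*)\|_\U\le C\varepsilon\cD .
\]
\end{proposition}

\begin{proof}
{\bf Step 1.}
Apply Proposition~\ref{forward} with zero data and the control $GV$, $V\in\U$.
Since $\|GV\|_{\U^2}=\|V\|_\U$, inequality \eqref{obs} gives
$\|(S-S_{h\tau})G\|\le C\varepsilon$. The operator $G_h$ commutes with $P$, and
on $\V$ it commutes with $\Delta_h$. Applying it to \eqref{scheme} with zero data
shows that $G_hS_{h\tau}=S_{h\tau}G_h$. Together with $GS=SG$, this gives the
identity
\[
G(S-S_{h\tau})=(S-S_{h\tau})G+S_{h\tau}(G-G_h)-(G-G_h)S_{h\tau}.
\]
By \eqref{Gh} and $\|S_{h\tau}\|\le C$, we conclude that
\begin{equation}\label{dual}
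\|(S-S_{h\tau})^\top G\|=\|G(S-S_{h\tau})\|\le C\varepsilon .
\end{equation}

\smallskip\noindent{\bf Step 2.}
Let $r_{h\tau}=S_{h\tau}U^*+g_{h\tau}$. Subtract \eqref{opt} from \eqref{grad},
and use $r=Gw$ from Proposition~\ref{reg}:
\[
\hJ'_{h\tau}(U^*)=S_{h\tau}^\top(r_{h\tau}-r)-(S-S_{h\tau})^\top Gw .
\]
The last term has norm at most $C\varepsilon\cD$ by \eqref{dual}. For the first
term, note that
\[
r_{h\tau}-r=\cC\big(X_{1,h\tau}[U^*]-X_1[U^*]\big)+\cC\big(\tX-\tX_{h\tau}\big).
\]
By \eqref{data} and \eqref{ritz}, we have
$\sup_t\|\tX(t)-\tX_{h\tau}(t)\|_0\le C\varepsilon\cD$. Hence \eqref{obs} and
Propositions~\ref{reg} and~\ref{forward} give
$\|r_{h\tau}-r\|_\Ob\le C\varepsilon\cD$.
\end{proof}

\section{Gradient descent method}

\subsection{The algorithm}
In \cite{C} the iteration is written in terms of a backward recursion. We recall
it, and check that it is gradient descent for $\hJ_{h\tau}$. Given
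$U\in\U_{h\tau}$, let $\rho_n=X_{1,h\tau}[U](t_n)-\tX_{h\tau}(t_n)$. Define
$p_n,q_n\in L^2(\Omega,\cF_{t_n};\V)$ by
\begin{equation}\label{adjoint}
\begin{cases}
p_N-\frac\tau2\Delta_hq_N=-\beta\rho_N,\qquad q_N-\frac\tau2p_N=0,\\[2pt]
p_n-\frac\tau2\Delta_hq_n=\E_n\big[p_{n+1}+\frac\tau2\Delta_hq_{n+1}
+q_{n+1}\,\gamma\cdot\Delta_{n+1}W\big]-\tau\rho_n,\\[2pt]
q_n-\frac\tau2p_n=\E_n\big[q_{n+1}+\frac\tau2p_{n+1}\big],
\qquad n=N-1,\dots,0.
\end{cases}
\end{equation}
Each step is uniquely solvable, because $I-\frac{\tau^2}4\Delta_h$ is invertible.
This is \cite[(5.1)]{C}, with $(p_n,q_n)=(Y_{1,h\tau},Y_{2,h\tau})(t_n)$.

\begin{algo}[{\cite[Algorithm 5.1]{C}}]\label{alg}
Choose $U^{(0)}_{h\tau}\in\U_{h\tau}$ and $\kappa>0$. For $\ell=0,1,\dots$,
compute $X^{(\ell)}_{h\tau}=X_{h\tau}[U^{(\ell)}_{h\tau}]$, solve
\eqref{adjoint} with $U=U^{(\ell)}_{h\tau}$, and set
\[
U^{(\ell+1)}_{h\tau}(t_n)=\Big(1-\frac\alpha\kappa\Big)U^{(\ell)}_{h\tau}(t_n)
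+\frac1\kappa\,\E_nq_{n+1},\qquad 0\le n<N.
\]
\end{algo}

\begin{lem}\label{isgrad}
The iterates satisfy
$U^{(\ell+1)}_{h\tau}=U^{(\ell)}_{h\tau}
-\kappa^{-1}\hJ'_{h\tau}(U^{(\ell)}_{h\tau})$.
\end{lem}

\begin{proof}
Let $U,V\in\U_{h\tau}$ and $(x_n,y_n)=X^0_{h\tau}[V](t_n)$, and put
\[
\Lambda_n=\E\big[\langle x_n,p_n-\tfrac\tau2\Delta_hq_n\rangle
+\langle y_n,q_n-\tfrac\tau2p_n\rangle\big].
\]
Test the two components of the scheme for $(x_n,y_n)$ with $p_{n+1}$ and
$q_{n+1}$, respectively. Adding, taking expectations and using \eqref{adjoint},
we find
\[
\Lambda_{n+1}=\Lambda_n+\tau\,\E\langle x_n,\rho_n\rangle
+\tau\,\E\langle V(t_n),\E_nq_{n+1}\rangle .
\]
Since $\Lambda_0=0$ and $\Lambda_N=-\beta\,\E\langle x_N,\rho_N\rangle$,
summation gives
\[
\langle S_{h\tau}V,S_{h\tau}U+g_{h\tau}\rangle_\Ob
=-\tau\sum_{n<N}\E\langle V(t_n),\E_nq_{n+1}\rangle .
\]
As $\hJ'_{h\tau}(U)\in\U_{h\tau}$, this means that
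$\hJ'_{h\tau}(U)(t_n)=\alpha U(t_n)-\E_nq_{n+1}$.
\end{proof}

\subsection{Final result of the error analysis}
For $U\in\U_{h\tau}$, we measure the total error by
\[
\mathcal{E}(U)=\|U^*-U\|_\U^2+\sup_{t\in[0,T]}
\E\Big[\big\|\nabla\big(X_1^*-X_{1,h\tau}[U]\big)(t)\big\|_{L^2}^2
+\big\|\big(X_2^*-X_{2,h\tau}[U]\big)(t)\big\|_{L^2}^2\Big].
\]

\begin{thm}\label{main}
Let Assumption {\rm(A)} and \eqref{ritz} hold, and let $\kappa\ge K$. Then the
iterates of Algorithm~\ref{alg} satisfy, for all $\ell\ge0$,
\begin{equation}\label{final}
\mathcal{E}(U^{(\ell)}_{h\tau})\le C(\tau+h^2)\,\cD^2
+C\Big(1-\frac\alpha\kappa\Big)^{2\ell}
\big(\cD^2+\|U^{(0)}_{h\tau}\|_\U^2\big).
\end{equation}
The solution of ${\bf SLQ}_{h\tau}$ satisfies
$\mathcal{E}(U^*_{h\tau})\le C(\tau+h^2)\cD^2$. The constant $C$ is independent
of $h$, $\tau$, $\ell$, $\kappa$, $U^{(0)}_{h\tau}$ and of
$X_{1,0},X_{2,0},\tX,\sigma$.
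\end{thm}

\begin{proof}
For $U\in\U_{h\tau}$ we have
\[
X^*-X_{h\tau}[U]=\big(X[U^*]-X_{h\tau}[U^*]\big)+X^0_{h\tau}[U^*-U].
\]
Propositions~\ref{reg} and~\ref{forward} and the bound \eqref{stab0} therefore
give
\begin{equation}\label{reduce}
\mathcal{E}(U)\le C\varepsilon^2\cD^2+C\|U^*-U\|_\U^2 .
\end{equation}
Let $H=\alpha+S_{h\tau}^\top S_{h\tau}$ and $\theta=1-\alpha/\kappa$. The
operator $H$ is self-adjoint on $\U$ with $\alpha\le H\le\kappa$, so
$\|I-H/\kappa\|\le\theta$. By Lemma~\ref{isgrad} and \eqref{grad},
\[
U^{(\ell+1)}_{h\tau}-U^*=(I-H/\kappa)\big(U^{(\ell)}_{h\tau}-U^*\big)
-\kappa^{-1}\hJ'_{h\tau}(U^*).
\]
Since $\kappa^{-1}\sum_{j\ge0}\theta^j=\alpha^{-1}$, it follows that
\[
\|U^{(\ell)}_{h\tau}-U^*\|_\U\le
\theta^\ell\|U^{(0)}_{h\tau}-U^*\|_\U+\alpha^{-1}\|\hJ'_{h\tau}(U^*)\|_\U .
\]
Insert this into \eqref{reduce}, and use Proposition~\ref{consistency} and
$\|U^*\|_\U\le C\cD$. This proves \eqref{final}. For the last estimate, start
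from the fixed point $U^{(0)}_{h\tau}=U^*_{h\tau}$ and let $\ell\to\infty$.
\end{proof}

\begin{remark}[Comparison with \cite{C}]
Since $\theta^{2\ell}\le\theta^\ell$, estimate \eqref{final} gives \eqref{goal},
and the bound for $U^*_{h\tau}$ is \cite[Theorem 4.8]{C}. For
$U^{(0)}_{h\tau}=0$, the dependence on the data is exactly that of
\cite[Theorem 5.3]{C}. For other starting values the bound must depend on
$U^{(0)}_{h\tau}$, as the case $\ell=0$ shows, and we have made this explicit.
The terminal term in \cite[(1.1)]{C} is printed without the factor $\frac12$. In
\eqref{cost} we follow the normalization of the adjoint equations and the
discrete cost functionals of that paper.
\end{remark}

\begin{remark}[What the proof uses]
The space $\V$ enters only as a finite-dimensional subspace of $H^1_0$ satisfying
\eqref{ritz}. No inverse estimate and no $H^1$-estimate for $\Pi_h$ is needed. By
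\eqref{data}, mean-square H\"older continuity of $\sigma$ is enough, with $\cD$
adjusted accordingly. The martingale representation theorem is never used, so
$\mathbb{F}$ may be any filtration satisfying the usual conditions for which $W$
is a Wiener process. General filtrations were treated in \cite{ZL} for a
parabolic boundary control problem.
\end{remark}

\section{Conclusion}
Under Assumption (A) and for $\kappa\ge K$, the rate \eqref{goal} follows from one
error estimate for the state equation and the two relations $GS=SG$ and
$G_hS_{h\tau}=S_{h\tau}G_h$. The argument relies on the structure of the problem
posed in \cite{C}: the control is unconstrained, control and observation act on
all of $D$, and $\gamma$ is constant. As in \cite[Theorem 5.3]{C}, the conditional
expectations in Algorithm~\ref{alg} are taken to be exact. Their evaluation for
$\gamma=0$ is discussed in \cite[Section 5.4]{C}.

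\end{document}
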